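# Jump Detection in Arbitrary Bounded Regression Surfaces Using First-Order and Second-Order Derivatives Across Bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many jump detectors flag a point when the estimated gradient is large and the estimated Laplacian crosses zero. We study what these conditions imply when the regression surface is only bounded and measurable. We use local quadratic smoothing with a radial kernel supported on a ball, smooth there, and vanishing to at most finite order at its boundary. In every dimension, the points where the scaled gradient stays away from zero and the scaled Laplacian is square integrable over log-bandwidths form a rectifiable set of codimension one. For surfaces of bounded variation, this is the jump set, up to a null set. With fixed thresholds, the one for the Laplacian being small enough, the corresponding set is estimated consistently from pixel averages with sub-Gaussian errors. The estimator also gives a confidence set valid for all surfaces bounded by one, whose volume has the minimax order under Gaussian errors. A planar example shows that the square cannot be replaced by a function of smaller order. For the Laplacian of Gaussian, the rectifiability theorem fails in the plane, and the sharp replacement for $s^2$ is $s^2\log(e+1/s)$.

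**Key Words:** Carleson's $\varepsilon^2$ problem; Confidence set; Edge detection; Jump location curves; Laplacian of Gaussian; Local quadratic smoothing; Rectifiability; Zero-crossing.

## 1 Introduction

On a smooth jump location curve (JLC) of a regression surface, the smoothed gradient is large and the smoothed Laplacian nearly vanishes. A jump detector reasons in the opposite direction: it observes these two properties and reports a curve. When the surface is piecewise smooth, little else could have produced a large gradient. Real images also contain texture at many scales, so it is important to know whether the two properties by themselves certify a curve.

In the statistical literature, the regularity of the jump set is generally part of the model. This applies to methods for a single JLC (Korostelev and Tsybakov 1993, Müller and Song 1994), to methods allowing several JLCs (Qiu and Yandell 1997, Qiu 2005), and to recent neural estimators (Kim and Ohn 2026). Sun and Qiu (2007) combine the gradient and the Laplacian of one local quadratic fit, with the aim of producing thin edges for arbitrary JLCs. Their Lemma A.2 describes both quantities near a jump of a piecewise smooth surface. Its converse is the subject of this paper.

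In the image processing literature, zero-crossings are known to include spurious edges (Clark 1989). Marr and Hildreth (1980) propose trusting those that keep their position and orientation over a range of scales. This *spatial coincidence assumption* does not say how accurately the positions must agree.

The closest mathematical results concern Carleson's $\varepsilon^2$ conjecture. Jaye *et al.* (2021) characterize the tangent points of a Jordan curve by a square integral over scales. Fleschler *et al.* (2023) prove rectifiability for arbitrary pairs of disjoint Borel sets in all dimensions. Their coefficient is the $L^1$ distance, on each sphere, from an ideal two-level edge. Del Nin (2020) proves rectifiability for general functions at points where the magnified function has a nonconstant $L^1$ limit. Such hypotheses constrain the whole local picture, whereas a detector sees only two numbers at each point and scale.

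In this paper, we prove that those two numbers suffice for every bounded measurable surface, for the usual compactly supported kernels. The gradient magnitude must stay bounded below, and the Laplacian must be square integrable over log-bandwidths. We assume no edge profile and no convergence of the gradient direction. Because of the gradient condition, our theorem does not contain the theorems on Carleson's conjecture. A version for finitely many octaves bounds the size of the detected set, and this gives confidence sets of optimal order without a smoothness model. We also find that the Gaussian kernel needs a condition stronger by exactly one logarithm.

Section 2 describes the procedure, and Section 3 states its properties. Section 4 gives examples and a comparison with the Laplacian of Gaussian. Section 5 concludes, and the proofs are in the appendices.

## 2 Local Quadratic Kernel Smoothing Across Bandwidths

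Let $d\ge2$ and $m=d-1$. Divide $[0,1]^d$ into $n^d$ equal cubes $Q_i$, and suppose that we observe

$$Z_i=n^d\int_{Q_i}g+\varepsilon_i . \tag{1}$$

Here $g:\mathbb R^d\to[-1,1]$ is measurable, and the errors are independent with $\mathbb Ee^{t\varepsilon_i}\le e^{\sigma^2t^2/2}$ for all real $t$ and a known $\sigma$. We use pixel averages because a measurable surface is defined only almost everywhere.

Our condition on the kernel is the following.

**(K)** $K(u)=k(|u|)$ is a density that vanishes outside the closed unit ball. On that ball it agrees with a $C^\infty$ function that does not vanish to infinite order on the unit sphere.

Fit a quadratic in $u$ to $g(x+hu)$ by least squares with weight $K(u)$. By symmetry, the fitted gradient and Laplacian are constant multiples of

$$V(x,h)=c_K\int uK(u)g(x+hu)\,du,\qquad L(x,h)=\int\psi(u)g(x+hu)\,du, \tag{2}$$

where $\psi(u)=(|u|^2-\int|v|^2K(v)\,dv)K(u)$ and $c_K^{-1}=\int\max(u_d,0)K(u)\,du$. Put $M=|V|$. On an ideal step of size $J$, we have $M=J$ and $L=0$. These are scale-normalized, integrated versions of the two statistics of Sun and Qiu (2007).

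Define

$$E_g=\Big\{x:\ \liminf_{h\to0}M(x,h)>0,\ \ \int_0^1L(x,h)^2\,\frac{dh}h<\infty\Big\}.$$

Since $|L(x,h)|\le C\operatorname{dist}(x,\{L(\cdot,h)=0\})/h$, the second condition holds whenever the relative displacement of the zero-crossings from $x$ is square integrable. It is thus a quantitative form of spatial coincidence.

For thresholds $T,S>0$ and bandwidths $0\le h_0<H$, define the closed set

$$E(T,S;h_0,H)=\Big\{x:\ \inf_{h_0<h\le H}M(x,h)\ge T,\ \ \int_{h_0}^HL(x,h)^2\,\frac{dh}h\le S^2\Big\}.$$

For any positive function $S(T)$, the set $E_g$ is the union of the sets $E(T,S(T);0,H)$ over rational $T$ and $H$. Our target is

$$D=E(T,S;0,H)\cap\Omega_H,\qquad \Omega_H=[H,1-H]^d .$$

### 2.1 Proposed jump detection procedure

- For $x\in\Omega_H$ and $h_n\le h\le H$, compute $\widehat M(x,h)$ and $\widehat L(x,h)$ from (2), with $g$ replaced by $Z_i$ on each $Q_i$.
- Retain $x$ if $\widehat M(x,h)\ge T-\Delta_n$ for all these $h$.
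- Include a retained point in $\widehat D_n$ if $\int_{h_n}^H\widehat L(x,h)^2\,dh/h\le(S+\Delta_n)^2$.

### 2.2 Selection of the thresholds and bandwidths

The parameter $T$ is the smallest contrast of interest, and $H$ is the scale up to which an edge must persist. The threshold $S$ is taken below a constant supplied by Theorem 3.1. The allowance for noise and discretization is

$$\Delta_n=C_*\left\{(nh_n)^{-1}+\sigma\sqrt{\log n}\,(nh_n)^{-d/2}\right\},$$

where $C_*=C_*(K,d)$ is the constant in Appendix D. Theorem 3.3 supports taking $h_n$ to be a large multiple of $(\log n)^{1/d}/n$.

## 3 Some Geometric and Statistical Properties

Let $\mathcal H^m$ be $m$-dimensional Hausdorff measure, which is length when $d=2$. A set is *rectifiable* if countably many Lipschitz graphs of dimension $m$ cover it up to an $\mathcal H^m$-null set. Our main theorem says that the detected set is thin, whatever the surface.

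**Theorem 3.1** *Assume (K). For each $T>0$ there are positive constants $S_0(T)$ and $C_0$, depending only on $T,K,d$, such that the following hold for every measurable $g$ with $|g|\le1$ and all $0\le h_0<H$.*

*(i) If $h_0\le r\le R\le H$ and $r>0$, then the part of $E(T,S_0(T);h_0,H)$ in any ball of radius $R$ can be covered by $C_0(R/r)^m$ balls of radius $r$.*

*(ii) The set $E(T,S_0(T);0,H)$ is rectifiable. Consequently, $E_g$ is rectifiable.*

The next theorem identifies these points with jumps. Part (ii) uses one more condition.

**(K+)** $\int_0^1k(s)s^{d+i\omega}\,ds\ne0$ for every real $\omega$.

Both conditions hold for kernels proportional to $(1-|u|^2)^q$, $q=0,1,2,\ldots$, for which the integral is a beta function. They also hold for the kernel of Sun and Qiu, which is proportional to $e^{-|u|^2/2}-e^{-1/2}$. With $z=(d+1+i\omega)/2$, its integral is a nonzero multiple of $\sum_{j\ge1}2^{-j}/\{z(z+1)\cdots(z+j)\}$. Successive terms have ratio at most $1/6$ in modulus, so the sum is not zero.

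**Theorem 3.2** *Assume (K), and let $g$ be bounded and measurable.*

*(i) At $\mathcal H^m$-almost every $x\in E_g$, the direction $V(x,h)/M(x,h)$ converges as $h\to0$ to a unit normal $\nu$ of $E_g$.*

*(ii) Assume also (K+). At $\mathcal H^m$-almost every $x\in E_g$ where $M(x,h)$ has a limit $J$, the surface has a jump of size $J$ in the following sense. For every bounded set $W\subset\{y:y\cdot\nu>0\}$ of positive volume, the mean of $g$ over $x+rW$ minus its mean over $x-rW$ tends to $J$ as $r\to0$.*

*(iii) If $g$ has locally bounded variation, then $E_g$ equals its approximate jump set up to an $\mathcal H^m$-null set.*

We now return to model (1). Let $d_H$ denote Hausdorff distance, with $d_H(\emptyset,\emptyset)=0$.

**Theorem 3.3** *Assume (K). Fix $T>0$, $0<H\le1/4$ and $0<S\le S_0(T/2)/2$. The constants below do not depend on $g$ or $n$.*

*(i) There are $c_1,C$ such that, if $n\ge3$ and $c_1(\log n)^{1/d}/n\le h_n<H$, then for every measurable $g$ with $|g|\le1$,*

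$$\Pr\left\{D\subset\widehat D_n\ \text{ and }\ \operatorname{vol}(\widehat D_n)\le Ch_n\right\}\ge1-n^{-2}.$$

*(ii) If $h_n\to0$ and $nh_n/(\log n)^{1/d}\to\infty$, then $d_H(\widehat D_n,D)\to0$ almost surely for every such $g$.*

*(iii) Suppose that $T<2$ and the errors are $N(0,\sigma^2)$ with $\sigma>0$. If a measurable confidence set $\widehat C_n$ contains $D$ with probability at least $3/4$ for every such $g$, then $\sup_g\mathbb E\operatorname{vol}(\widehat C_n)\ge c(\log n)^{1/d}/n$ for some $c>0$ and all large $n$.*

Thus the minimax volume has exact order $(\log n)^{1/d}/n$.

For comparison with the classical setting, suppose that $g$ is uniformly Hölder continuous in the regions between finitely many disjoint closed $C^2$ hypersurfaces inside $(0,1)^d$. Suppose also that all its jumps exceed $T$. On these hypersurfaces $L=O(h^a)$ for some $a>0$, and farther than $h$ from them $M=O(h^a)$. For small $H$, therefore, $D$ is their union. The inclusions (15) below then give $d_H(\widehat D_n,D)\le h_n$ with probability at least $1-n^{-2}$.

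## 4 Examples and Comparisons

### 4.1 The roles of $M$, $L$ and the bandwidth range

The criterion $L$ alone accepts every point of a constant surface. The criterion $M$ alone can accept a set that is not a countable union of sets of finite length, by Theorem 4.2 below.

Using both criteria at a single bandwidth $h$ is also insufficient. For $g(x)=\sin(x_1/h)$ and small $T$, they accept hyperplanes spaced $\pi h$ apart. Covering these takes order $h^{-d}$ balls of radius $h$.

The limit assumed in Theorem 3.2(ii) cannot be omitted. For $g(x)=\operatorname{sign}(x_d)\{2+\sin\log\log(e+1/|x_d|)\}/3$, the plane $x_d=0$ lies in $E_g$, but the contrast across it oscillates.

### 4.2 Comparison with the Laplacian of Gaussian

If $K$ is the standard normal density, then $\psi=\nabla^2K$, and $L$ is the operator of Marr and Hildreth. From now on, let

$$\Phi(s)=\begin{cases}s^2,&\text{under (K)},\\ s^2\log(e+1/s),&\text{for the normal kernel,}\end{cases}\qquad \Phi(0)=0.$$

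**Theorem 4.1** *Theorem 3.1 holds for the normal kernel if $L^2$ is replaced by $\Phi(|L|)$ in the definitions of $E_g$ and $E(T,S;h_0,H)$.*

**Theorem 4.2** *Let $d=2$, and let $K$ satisfy (K) or be normal. Let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Psi(s)/\Phi(s)\to0$ as $s\to0$. Then there are a bounded measurable $g$ and a compact set $\Gamma$, not $\sigma$-finite for $\mathcal H^1$, such that $M(x,h)\to2$ uniformly on $\Gamma$ and*

$$\sup_{x\in\Gamma}\int_0^1\Psi(|L(x,h)|)\,\frac{dh}h<\infty .$$

In particular, $E_g$ need not be rectifiable for the normal kernel. The reason for the difference is that, under (K), the values of $L$ at different bandwidths can be combined stably into a band-limited filter. For the normal kernel, bounded texture beside a curve can cancel part of the response to its oscillations.

## 5 Conclusions

For kernels satisfying (K), a persistent gradient and square integrable Laplacian responses certify a rectifiable edge set in any bounded surface. The criterion recovers almost all jumps of a surface of bounded variation, and it yields confidence sets of optimal order.

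The results are theoretical. We have not computed a practical value of $S_0$ or studied numerical performance, and we claim no Hausdorff rate for general measurable surfaces.

## References

Ambrosio, L., Fusco, N., and Pallara, D. (2000), *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press.

Clark, J.J. (1989), "Authenticating edges produced by zero-crossing algorithms," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **11**, 43–57.

David, G., and Semmes, S. (1991), *Singular Integrals and Rectifiable Sets in $\mathbb R^n$*, Astérisque, **193**.

David, G., and Toro, T. (1999), "Reifenberg flat metric spaces, snowballs, and embeddings," *Mathematische Annalen*, **315**, 641–710.

Del Nin, G. (2020), "Rectifiability of the jump set of locally integrable functions," arXiv:2001.04675.

Fleschler, I., Tolsa, X., and Villa, M. (2023), "Carleson's $\varepsilon^2$ conjecture in higher dimensions," arXiv:2310.12316.

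Jaye, B., Tolsa, X., and Villa, M. (2021), "A proof of Carleson's $\varepsilon^2$-conjecture," *Annals of Mathematics*, **194**, 97–161.

Kim, K., and Ohn, I. (2026), "Rate-optimal neural boundary detection from unlabeled noisy images," arXiv:2606.00715.

Korostelev, A.P., and Tsybakov, A.B. (1993), *Minimax Theory of Image Reconstruction*, Springer.

Léger, J.C. (1999), "Menger curvature and rectifiability," *Annals of Mathematics*, **149**, 831–869.

Marr, D., and Hildreth, E. (1980), "Theory of edge detection," *Proceedings of the Royal Society of London, Series B*, **207**, 187–217.

Müller, H.G., and Song, K.S. (1994), "Maximin estimation of multidimensional boundaries," *Journal of Multivariate Analysis*, **50**, 265–281.

Naber, A., and Valtorta, D. (2017), "Rectifiable-Reifenberg and the regularity of stationary and minimizing harmonic maps," *Annals of Mathematics*, **185**, 131–227.

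Qiu, P. (2005), *Image Processing and Jump Regression Analysis*, Wiley.

Qiu, P., and Yandell, B. (1997), "Jump detection in regression surfaces," *Journal of Computational and Graphical Statistics*, **6**, 332–354.

Stein, E.M. (1970), *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press.

Sun, J., and Qiu, P. (2007), "Jump detection in regression surfaces using both first-order and second-order derivatives," *Journal of Computational and Graphical Statistics*, **16**, 289–311.

Tolsa, X. (2015), "Characterization of $n$-rectifiability in terms of Jones' square function: Part I," *Calculus of Variations and Partial Differential Equations*, **54**, 3643–3665.

# Appendix

## A Two Lemmas

Balls are closed, *dyadic* means an integer power of 2, and $f_h$ denotes the dilation of a kernel $f$ by $h$ that preserves its integral. In this appendix, $|g|\le1$, and $K$ either satisfies (K) or is normal.

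**Lemma A.1** *Given $T>0$, there is a radial Schwartz function $\theta$ with the property below. Under (K), its Fourier transform has compact support. For the normal kernel, $\theta=c_K(K-K_\Lambda)$ with $\Lambda\ge2$.*

*Put $U_h=\theta_h*g$. For every $\delta>0$ there are $S>0$ and $R_0\ge2$, depending only on $\delta,T,K,d$, such that the conditions*

$$\inf_{h_0<h\le H}M(x,h)\ge T,\qquad\int_{h_0}^H\Phi(|L(x,h)|)\,\frac{dh}h\le S^2$$

*imply*

$$h|\nabla U_h(x)|\ge T/2\ \text{ for each }h,\qquad \sum_h\Phi(|U_h(x)|)\le\delta^4, \tag{3}$$

*where $h$ ranges over the dyadic numbers in $[R_0h_0,H/R_0]$.*

**Proof:** Assume (K). For a radial function $f$, put $f^\#(t)=e^{dt}f(e^t)$. Dilating $f$ translates $f^\#$.

The function $\psi^\#$ vanishes for $t>0$ and is smooth on $(-\infty,0]$, with exponentially decaying derivatives. Let $q$ be the order of its first nonzero left derivative at 0. Its Fourier transform is analytic near the real line and has bounded derivatives there. Integration by parts shows that its modulus is asymptotic to $c|\omega|^{-q-1}$, with $c>0$. It therefore has finitely many real zeros $\omega_1,\ldots,\omega_l$, listed with multiplicity.

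Let $\varphi$ be any radial Schwartz function and let $\Lambda\ge2$. Choose $\Lambda_j\ge\Lambda$ with $\Lambda_j^{i\omega_j}=1$, and set

$$\theta=\prod_{j=1}^l(I-\mathcal D_j)\varphi,\qquad \mathcal D_jf=f_{\Lambda_j}.$$

The transform of $\theta^\#$ is $\prod_j(1-\Lambda_j^{-i\omega})$ times that of the Schwartz function $\varphi^\#$. Its quotient by the transform of $\psi^\#$ is again a Schwartz function. Hence $\theta^\#=w*\psi^\#$ for a Schwartz function $w$, which means that

$$U_h(x)=\int w(t)L(x,he^t)\,dt. \tag{4}$$

Apply the Cauchy–Schwarz inequality, use $|L|\le C$ when $he^t\notin(h_0,H]$, and sum over $h$. This gives $\sum_hU_h(x)^2\le CS^2+C/\log R_0$.

It remains to choose $\varphi$ and $\Lambda$. We have $V=h\nabla(\widetilde K_h*g)$, where $\widetilde K(u)=c_K\int_{|u|}^\infty sk(s)\,ds$. Convolving $\widetilde K$ with a band-limited radial approximate identity gives a band-limited $\varphi$ with $\|\nabla\varphi-\nabla\widetilde K\|_1\le T/4$. For large $\Lambda$, we also have $\|\nabla\theta-\nabla\varphi\|_1\le2^l\|\nabla\varphi\|_1/\Lambda\le T/4$. Taking $S$ small and $R_0$ large proves (3).

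For the normal kernel, $\widetilde K=c_KK$, so the gradient bound again holds for large $\Lambda$. Also $L=h\partial_h(K_h*g)$, and thus $U_h=-c_K\int_h^{\Lambda h}L(\cdot,s)\,ds/s$. Let $a$ be the mean of $|L(x,s)|$ over this interval with respect to $ds/s$. Since $\Phi(s)/s$ increases, the mean of $\Phi(|L|)$ is at least $\Phi(a/2)$. Since $\Phi(Cs)\le C^2\Phi(s)$ for $C\ge1$, we get $\sum_h\Phi(|U_h(x)|)\le CS^2$ with $R_0=\Lambda$. $\square$

**Lemma A.2** *There are dyadic $\tau,\delta<1$, depending only on $T,K,d$, with the following property. Let $r_0\le1$ be zero or dyadic, and let $F$ lie in a ball of radius 1. Suppose that every $x\in F$ satisfies (3), with $h$ ranging over the dyadic numbers in $[r_0,1/\delta]$.*

*Then $F$ is covered by a set $G\subset F$ and countably many balls with dyadic radii $s_j\ge\tau r_0$, where $\sum_js_j^m\le1/2$. In suitable orthonormal coordinates $x=(x',x_d)$,*

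$$|x-y|\le\max(3|x'-y'|,r_0)\qquad\text{for }x,y\in G .$$

Steps 2 and 3 below adapt the stopping-time construction of David and Semmes (1991) and Léger (1999), also used by Jaye *et al.* (2021). The treatment of nearly lower-dimensional pieces follows Naber and Valtorta (2017). For the Whitney partition, the maximal function and the Marcinkiewicz integral, see Stein (1970). The step particular to our problem is to read the geometry at scale $r$ from the filter at a much larger bandwidth.

**Proof:** Constants $C_d$ depend only on $d$. Constants $C$ may also depend on $T,K,\tau$, but not on $\delta$, which is chosen last. Note that $|\nabla^jU_h|\le Ch^{-j}$ for $j\le2$.

*Step 1: flatness.* For $x\in F$ and dyadic $r\in[r_0,1]$, let $P(x,r)$ be the hyperplane through $x$ orthogonal to $\nabla U_{r/\delta}(x)$. Since $|U_{r/\delta}|\le\delta^2$ on $F$, Taylor's formula gives

$$\operatorname{dist}(y,P(x,r))\le C\delta\,(r+|y-x|^2/r),\qquad y\in F. \tag{5}$$

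Call $(x,r)$ *spread* if $F\cap B(x,10r)$ is not within distance $\tau r$ of any affine subspace of dimension $m-1$. In that case the set contains $m+1$ points, each farther than $\tau r$ from the affine hull of the preceding ones. Two hyperplanes passing within $C\delta r$ of all these points make an angle $O(\delta)$.

If $(x,r)$ is not spread, then $F\cap B(x,10r)$ is covered by $C_d\tau^{1-m}$ balls of radius $\tau r$.

*Step 2: stopping.* If some $(x,1)$ is not spread, the last remark proves the lemma with $G=\emptyset$, provided $C_d\tau\le1/2$. Otherwise, choose coordinates with $0\in F$ and $P(0,1)=\{x_d=0\}$.

Call $(x,r)$ *good* if it is spread and $P(x,r)$ has slope at most 1. By (5), every $(x,1)$ is good. Let $\rho(x)$ be the infimum of the dyadic $r\in[r_0,1]$ such that $(x,s)$ is good for all dyadic $s\in[r,1]$.

If $|x-y|>\rho(x)$, apply (5) with the largest dyadic $r\le\min(1,|x-y|)$. We obtain $|x-y|\le2|x'-y'|+C\delta|x-y|$. Therefore

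$$|x-y|\le\max(3|x'-y'|,\rho(x)),\qquad x,y\in F. \tag{6}$$

So $G=\{x\in F:\rho(x)=r_0\}$ has the required property.

By Vitali's lemma, there are disjoint balls $B(x_i,\rho_i)$, with $x_i\in F\setminus G$ and $\rho_i=\rho(x_i)$, whose fivefold enlargements cover $F\setminus G$. By (6), the balls $B_i'=B(x_i',\rho_i/3)\subset\mathbb R^m$ are disjoint. Thus $\sum_i\rho_i^m\le C_d$.

If $(x_i,\rho_i/2)$ is not spread, cover $F\cap B(x_i,5\rho_i)$ by balls of radius $\tau\rho_i/2$ as in Step 1. Together, these balls contribute at most $C_d\tau$ to $\sum s_j^m$. Fix $\tau$ so that this is at most $1/4$.

Call the remaining indices *steep*, and use the balls $B(x_i,8\rho_i)$ for them. For a steep index, $P(x_i,\rho_i/2)$ has slope greater than 1, so $P(x_i,\rho_i)$ has slope at least $1/2$ by Step 1. It suffices to prove that every finite nonempty set $I$ of steep indices satisfies

$$\sum_{i\in I}\rho_i^m\le C\delta. \tag{7}$$

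*Step 3: an approximating graph.* For $u\in\mathbb R^m$, let

$$\ell(u)=\min_{i\in I}\,(|u-x_i'|+\rho_i).$$

This function is positive and 1-Lipschitz, and $\ell(u)\ge|u|-2$. Let $i(u)$ be the first minimizing index, put $x(u)=x_{i(u)}$, and let $s(u)$ be the least dyadic number that is at least $\ell(u)$.

For dyadic $s\in[\rho_i,1]$, let $p_{i,s}$ be the affine function with graph $P(x_i,s)$. For dyadic $s\ge2$, put $p_{i,s}=0$. If $s\ge\rho_i$, $t\ge\rho_j$, $1/2\le s/t\le2$ and $|x_i'-x_j'|\le4s$, then

$$|p_{i,s}-p_{j,t}|\le C\delta s\ \text{ on }B(x_i',4s),\qquad|\nabla p_{i,s}-\nabla p_{j,t}|\le C\delta. \tag{8}$$

Indeed, when $s,t\le1$, (6) gives $|x_i-x_j|\le12s$. By (5), both planes then pass within $C\delta s$ of every point of the spread set $F\cap B(x_i,10s)$. When $\{s,t\}=\{1,2\}$, the same argument applies to $F$, because the graph of zero is $P(0,1)$. The remaining case is trivial.

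Take a Whitney partition of unity $\{\zeta_k\}$ subordinate to balls $B(u_k,\ell(u_k)/2)$ of bounded overlap, with $|\nabla^j\zeta_k|\le C\ell(u_k)^{-j}$ for $j\le2$. Define

$$A=\sum_k\zeta_k\,p_{i(u_k),s(u_k)},\qquad z(u)=(u,A(u)).$$

Then $A=0$ outside $B(0,4)$. Subtracting $p_{i(u),s(u)}$ and using (8) gives

$$|A(u)-p_{i(u),s(u)}(u)|\le C\delta\ell(u),\qquad|\nabla A|\le2,\qquad|\nabla^2A|\le C\delta/\ell. \tag{9}$$

In particular, $|z(u)-x(u)|\le C\ell(u)$. Moreover,

$$|A-p_{i,s}|\le C\delta s\ \text{ on }B(x_i',s),\qquad\text{for }i\in I\text{ and dyadic }s\ge\rho_i. \tag{10}$$

To see this, let $v\in B(x_i',s)$ and $j=i(v)$, so that $s(v)\le2s$. Start from (9), pass through the functions $p_{j,t}$ for dyadic $t\in[s(v),2s]$, and finish at $p_{i,s}$. The errors from (8) form a geometric sum. Taking $s=8$ in (10) also gives $|A|\le C\delta$.

By (10) and the divergence theorem, the mean of $\nabla A$ over $B_i'$ is within $C\delta$ of $\nabla p_{i,\rho_i}$. Its length is therefore at least $1/4$. The balls $B_i'$ are disjoint, so (7) will follow from $\|\nabla A\|_2^2\le C\delta$.

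*Step 4: frequency decomposition.* Let $\chi$ be an even Schwartz function on $\mathbb R^m$ whose transform is positive on $1<|\xi|<4$ and zero elsewhere. Put $a_r(u)=|\chi_r*A(u)|/r$. By Plancherel's theorem,

$$\|\nabla A\|_2^2\le C\sum_{r\text{ dyadic}}\int a_r(u)^2\,du. \tag{11}$$

By (9) and (10), $|A(u+v)+A(u-v)-2A(u)|\le C\delta|v|\min(1,|v|/\ell(u))$. Hence $a_r(u)\le C\delta\min(1,r/\ell(u))$. We also have $\|a_r\|_2\le C\delta/r$, and $a_r(u)\le C\delta r|u|^{-m-2}$ for $|u|>8$ and $r\le1$. These three bounds show that the pairs outside

$$\mathcal R=\{(u,r):\ell(u)\le r\le1\}$$

contribute at most $C\delta^2$ to (11).

Fix $(u,r)\in\mathcal R$ and a dyadic $N\ge1/\delta$ with $h=Nr\le1/\delta$. The pair $(x(u),\delta h)$ is good, so $h|\partial_dU_h(x(u))|\ge T/(2\sqrt2)$. Since $|z(u)-x(u)|\le C\delta h$, it follows that

$$h|\partial_dU_h(z(u))|\ge T/4 .$$

Let $\gamma$ be the standard normal density on $\mathbb R^m$. Put $q=(\gamma_r*\nabla A)(u)$, $p(v)=A(u)+q\cdot(v-u)$ and $f(v)=U_h(v,p(v))$. The mean value theorem in the vertical direction gives

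$$U_h(z(v))-f(v)=\partial_dU_h(z(u))\,(A-p)(v)+O\big(h^{-2}|v-u|\,|(A-p)(v)|\big). \tag{12}$$

Let $e_h(v)=|U_h(x(v))|\mathbf 1(|v|\le4)$, and let $e_h^*$ be its Hardy–Littlewood maximal function. Then

$$|U_h(z(v))|\le e_h(v)+C\ell(v)/h .$$

For $|v|>4$, this uses $\delta^2\le\ell(v)/h$.

Next we bound $\chi_r*f$. Under (K), the spectrum of $f$ lies in $|\xi|\le C/h<1/r$, so $\chi_r*f=0$. For the normal kernel and $s\ge h$, the function $v\mapsto K_s*g(v,p(v))$ is a function bounded by 1, convolved with a normal density of covariance $s^2(I+qq^T)^{-1}\ge h^2I/5$. Hence $|\chi_r*f|\le C\|\chi*\gamma_{N/3}\|_1\le Ce^{-N^2/20}$.

Now convolve (12) with $\chi_r$, which annihilates $p$, and multiply by $N=h/r$. We obtain

$$a_r(u)\le C\left\{Ne_{Nr}^*(u)+\lambda_r(u)+\delta\beta_r(u)+Ne^{-N^2/20}\right\}. \tag{13}$$

The last term is absent under (K), and

$$\lambda_r=\frac{|\chi_r|*\ell}r,\qquad\beta_r(u)=\int|\chi(y)|\,|y|\,\frac{|A(u+ry)-A(u)-ry\cdot(\gamma_r*\nabla A)(u)|}r\,dy.$$

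*Step 5: summation.* We claim that

$$\sum_{r\le1}\int_{\{\ell\le r\}}\lambda_r\le C,\qquad\sum_r\|\beta_r\|_2^2\le C,\qquad\sum_{r_0\le h\le1/\delta}\int\Phi(e_h^*)\le C\delta^4. \tag{14}$$

For the first bound, note that $\ell(u)\le r$ and $\ell(v)>2r$ imply $|u-v|\ge\ell(v)/2$. By Fubini's theorem, the term with index $r$ is at most $C\int\min\{\ell/r,(r/\ell)^{m+1}\}$. The sum is at most $C\int\min(1,\ell^{-m-1})\le C$.

The second bound follows from the Cauchy–Schwarz inequality in $y$, Plancherel's theorem, $\|\nabla A\|_2\le C$, and

$$\frac{|e^{iy\cdot\xi}-1-iy\cdot\xi\,e^{-|\xi|^2/2}|}{|\xi|}\le C(1+|y|^2)\min(|\xi|,|\xi|^{-1}).$$

For the third, the weak-type maximal inequality gives

$$\int\Phi(e_h^*)\le C\int e_h(v)\int_0^{2e_h(v)}\frac{\Phi'(s)}s\,ds\,dv\le C\int\Phi(e_h),$$

and (3) applies at each point $x(v)$.

Under (K), take $N=1/\delta$ in (13). Since also $a_r\le C\delta$, we get

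$$a_r^2\le C\{\delta^{-2}(e^*_{r/\delta})^2+\delta\lambda_r+\delta^2\beta_r^2\}\qquad\text{on }\mathcal R .$$

By (14), the pairs in $\mathcal R$ contribute at most $C\delta$ to (11).

For the normal kernel and $a=a_r(u)>0$, take the least dyadic $N\ge1/\delta$ with $e^{-N^2/100}\le a$. If $N>1/\delta$, minimality gives $a<e^{-N^2/400}$. If $Nr>1/\delta$, then $a\le C/N\le C\delta r$, and such pairs contribute at most $C\delta^2$.

For all other pairs, (13) applies, and its last term is at most $a/2$. Those with $N=1/\delta$, and those where the second or third term is the largest remaining one, are handled as under (K). The rest satisfy

$$a^2\le\min\{CN^2e_h^*(u)^2,\ e^{-N^2/200}\},\qquad h=Nr .$$

The pair $(h,N)$ determines $r$. Splitting at $N^2=400\log(e+1/t)$ shows that

$$\sum_{N\ge1\text{ dyadic}}\min(CN^2t^2,e^{-N^2/200})\le C\Phi(t).$$

By (14), these pairs contribute at most $C\delta^4$. Thus $\|\nabla A\|_2^2\le C\delta$ for both types of kernel, which proves (7). $\square$

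## B Proof of Theorems 3.1 and 4.1

Take $\delta$ from Lemma A.2, and then $S_0=S$ and $R_0$ from Lemma A.1. Let $F$ be the part of $E(T,S_0;h_0,H)$ in a ball of dyadic radius $R\le\delta H/R_0$. Let $r\in[R_0h_0,R]$ be dyadic, or let $r=0$ if $h_0=0$.

Condition (3) is invariant under translation and dyadic rescaling. We can therefore apply Lemma A.2 to $F$, and then repeatedly to the part of $F$ in each resulting ball of radius $s\ge r$, using $r_0=r/s$. Radii at least halve at each step, and the balls of generation $j$ satisfy $\sum s^m\le2^{-j}R^m$.

Suppose $r>0$. The process ends after finitely many generations. The set $G$ arising from a ball of radius $s\ge r$ is covered by $C(s/r)^m$ balls of radius $r$. A terminal ball has $\tau r\le s<r$, so it needs one ball, and $1\le\tau^{-m}(s/r)^m$. Summing over generations gives $C(R/r)^m$ balls. General $r$ and $R$ in part (i) reduce to this case, or to the trivial case of bounded $R/r$, after changing each by a bounded factor.

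Suppose $r=0$. Each of the countably many sets $G$ lies on a Lipschitz graph. The rest of $F$ is covered by the balls of generation $j$ for every $j$, so it is $\mathcal H^m$-null. This proves part (ii). $\square$

## C Proof of Theorem 3.2

**(i)** By Theorem 3.1 and Egorov's theorem, almost all of $E_g$ is covered by countably many compact sets $F$ with three properties:

- $F$ lies in a $C^1$ hypersurface;
- $M\ge T$ on $F\times(0,H]$ for some $T,H>0$;
- $\int_0^hL(x,s)^2\,ds/s\to0$ uniformly on $F$.

Let $x$ be a density point of $F$ in that hypersurface, with tangent space $P=\{y_d=0\}$. Let $G$ be a weak-* limit of $g(x+r_j\cdot)$, where $r_j\to0$. Each $z\in P$ is a limit of points of $(F-x)/r_j$. Hence the quantities (2) computed from $G$ satisfy $M_G\ge T$ and, by Fatou's lemma, $L_G=0$ on $P\times(0,\infty)$.

Let $\varphi$ be any radial Schwartz function. By (4), the associated function $\theta_h*G$ vanishes on $P$. The tangential gradient $v(h)$ of $\varphi_h*G$ at $z\in P$ is therefore annihilated by the product of the operators $v\mapsto v(\cdot)-v(\Lambda_j\cdot)$. Each of these is injective on functions tending to zero at infinity, and $|v(h)|\le C/h$. Thus $v=0$.

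Approximating $\widetilde K$ by such functions $\varphi$ shows that $V_G$ is normal to $P$ on $P\times(0,\infty)$. So every limit point of $V(x,h)/M(x,h)$ is one of the two unit normals. Continuity in $h$ gives convergence to one of them.

**(ii)** We may also require that $M(\cdot,h)$ converge uniformly on $F$, necessarily to a continuous limit. Then $M_G=J$ on $P\times(0,\infty)$, and connectedness gives $V_G=J\nu$ there.

Put $G_1=G-(J/2)\operatorname{sign}(\nu\cdot y)$. For $z\in P$, let $Y(r)=\int_{|e|=1}e\,G_1(z+re)\,de$. Since $V_{G_1}(z,h)=0$, we have $\int_0^1k(s)s^dY(hs)\,ds=0$ for all $h$. Condition (K+) and Wiener's Tauberian theorem give $Y=0$ almost everywhere. Consequently, the solution of the heat equation with initial value $G_1$ has zero gradient on $P$ at all positive times.

A spatially analytic solution that vanishes on $P$ at all times, together with its normal derivative, is zero. Indeed, the equation forces all higher normal derivatives to vanish. Apply this fact to each tangential derivative of our solution, and to its odd part in $y_d$. It follows that $G_1$ is an even function of $y_d$ alone.

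Thus $G(y)-G(-y)=J\operatorname{sign}(\nu\cdot y)$ for every limit $G$. Weak-* compactness proves (ii).

**(iii)** We use the Federer–Vol'pert theorem (Ambrosio *et al.* 2000, Theorem 3.78). It states that the approximate jump set is rectifiable, and that $\mathcal H^m$-almost every other point is a Lebesgue point. At a Lebesgue point, $M\to0$. At an approximate jump point, $M$ tends to the jump size. So it suffices to prove that $\int_0^1L^2\,dh/h<\infty$ almost everywhere on any Lipschitz graph $\Gamma$. After localization, the derivative $\nabla g$ is a finite vector measure.

The field $\Xi(y)=y\int_0^1\psi(ty)t^{d-1}\,dt$ is odd, Lipschitz and supported in the unit ball, and its divergence is $\psi$. Hence

$$L(x,h)=h^{-m}\int\Xi((x-y)/h)\cdot d(\nabla g)(y).$$

Each component of $\nabla g$ is a difference of two finite positive measures that dominate $\mathcal H^m$ on a given bounded open piece of $\Gamma$. Let $\mu$ be one such measure, and define

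$$\alpha(x,r)=r^{-m-1}\inf_{a,P}\ \sup_f\Big|\int f\,d(\mu-a\mathcal H^m|_P)\Big|.$$

Here $a\ge0$, $P$ is a hyperplane, and $f$ is 1-Lipschitz with support in $B(x,3r)$. Tolsa (2015, Lemma 2.1) proves that, for every finite Borel measure and every Lipschitz graph, $\int_0^\infty\alpha(x,r)^2\,dr/r<\infty$ at $\mathcal H^m$-almost every point of the graph. He requires $P$ to meet $B(x,r)$, which only increases $\alpha$.

Fix such a point $x$ at which also $\mu(B(x,r))\asymp r^m$ for small $r$. Almost every point of our piece qualifies. The numbers $\alpha_r=\alpha(x,r)+r$ are square summable over dyadic $r\le1$. Choose $a_r$ and $P_r$ with normalized error at most $\alpha_r$. Let $x_r$ be the projection of $x$ onto $P_r$, and put $t_r=|x-x_r|$. The density bounds give $t_r\le r/2$ and $a_r\asymp1$ for small $r$.

Test the approximations at scales $r$ and $2r$ against $\operatorname{dist}(y,P_{2r})(1-|y-x_r|/r)_+$. Convexity of the distance gives $\operatorname{dist}(x_r,P_{2r})\le Cr(\alpha_r+\alpha_{2r})$. Thus $t_{2r}\le t_r+Cr(\alpha_r+\alpha_{2r})$, and

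$$t_r/r\le C\sum_{j\ge0}2^{-j}\alpha_{2^{-j}r}$$

is square summable too. Finally, $\Xi((x-\cdot)/h)$ integrates to zero on the plane through $x$ parallel to $P_r$. For $r/2\le h\le r$, this yields

$$\Big|h^{-m}\int\Xi((x-y)/h)\,d\mu(y)\Big|\le C(\alpha_r+t_r/r),$$

which proves (iii). $\square$

## D Proof of Theorem 3.3

**(i)** Let $f$ be $\psi$ or a component of $c_KuK(u)$. It is bounded, has bounded variation and is supported in the unit ball. By Poincaré's inequality on each pixel, replacing $g$ by its pixel averages changes $\int f_h(y-x)g(y)\,dy$ by at most $C/(nh)$.

The noise term is a linear combination of the $\varepsilon_i$ whose squared weights sum to at most $C(nh)^{-d}$. Apply the sub-Gaussian tail bound on a net of mesh $n^{-d-1}$ in $(x,h)$, and also to $\max_i|\varepsilon_i|$. For $h\ge1/n$, the map $(x,h)\mapsto f_h(\cdot-x)\in L^1$ is $Cn$-Lipschitz, which controls the error between net points. For a large constant $C_*$, we conclude that, with probability at least $1-n^{-2}$,

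$$|\widehat M-M|+|\widehat L-L|\le\Delta_nh_n/h\qquad\text{on }\Omega_H\times[h_n,H].$$

On this event, Minkowski's inequality gives

$$D\subset\widehat D_n\subset E(T-2\Delta_n,S+2\Delta_n;h_n,H)\cap\Omega_H. \tag{15}$$

For large $c_1$, we have $2\Delta_n\le\min(T/2,S)$. Theorem 3.1 then covers $\widehat D_n$ by $Ch_n^{-m}$ balls of radius $h_n$, which proves (i).

**(ii)** Now $\Delta_n\to0$, and almost surely (15) holds for all large $n$. By continuity and Fatou's lemma, every limit point of a sequence $x_j\in\widehat D_{n_j}$, with $n_j\to\infty$, belongs to $D$. Compactness of $\Omega_H$ gives the conclusion.

**(iii)** Let $l=\lfloor(c\log n)^{1/d}\rfloor$ and $b=l/n$. Choose $J\asymp b^{-m}$ nonoverlapping cubes of side $b$ in $[1/4,3/4]^m$, aligned with the pixels. On cube $j$, place a rescaled copy $\zeta_j$ of a fixed nonzero smooth bump with values in $[0,1]$. For $t\in[0,1]^J$, set

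$$g_t(x)=\operatorname{sign}\Big(x_d-\tfrac12-\beta b\sum_jt_j\zeta_j(x')\Big).$$

At a point $x$ of its jump surface, compare $g_t$ with the ideal steps across the tangent plane and across the horizontal plane through $x$. This gives $|L|+|M-2|\le C\beta\min(h/b,b/h)$. For a small fixed $\beta$, the jump surface over all the cubes therefore lies in $D$.

Give the $t_j$ independent uniform priors. They affect disjoint blocks of at most $2l^d$ pixels, so they are also independent under the posterior. The posterior density of $t_j$ is at least $e^{-Y_j}$, where $Y_j=\sigma^{-2}\sum(2|Z_i|+1)$ is summed over block $j$.

We have $\mathbb EY_j\le Cl^d$. For small $c$, Markov's inequality shows that, with probability at least $3/4$, the set $\mathcal J=\{j:Y_j\le\frac12\log n\}$ has at least $J/2$ members. The posterior probability that $D\subset\widehat C_n$ is at least $1/2$, with probability at least $1/2$. Both events hold with probability at least $1/4$.

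Let $q_j$ be the Lebesgue measure of the values of $t_j$ for which the jump surface over cube $j$ is not contained in $\widehat C_n$. On the two events,

$$\tfrac12\le\prod_{j\in\mathcal J}(1-n^{-1/2}q_j).$$

Hence $\sum_{j\in\mathcal J}q_j\le\sqrt n=o(J)$. By Fubini's theorem, the volume of $\widehat C_n$ over cube $j$ is at least $c'(1-q_j)b^d$. Its total volume is therefore at least $c''b$ with probability at least $1/4$, which proves (iii). $\square$

## E Proof of Theorem 4.2

The curve is a flat snowflake of a familiar kind (cf. David and Toro 1999). For the normal kernel, we add a compensating texture beside it. Put $\Theta(h)=\min(h,1/h)^{1/2}$.

*Step 1: one oscillation.* For arbitrarily small $\beta$, we construct a number $N\ge1$ and a surface

$$g_\beta(s,t)=\operatorname{sign}(t-\beta\cos s)+w(s,t).$$

The function $w$ will be Lipschitz, $2\pi$-periodic in $s$, bounded by 1, and zero unless $2\beta\le|t|\le20N+1$. With $\epsilon=\beta/\sqrt N$, we will have $\Phi(\epsilon)\le C\beta^2$ and, on the curve $t=\beta\cos s$,

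$$|L|\le C\epsilon\,\Theta(h/\sqrt N),\qquad|M-2|\le C\beta^{1/2}\,\Theta(h/\sqrt N). \tag{16}$$

The constant $C$ does not depend on $\beta$.

When $w=0$, comparison with tangent and horizontal steps gives $|L|+|M-2|\le C\beta\min(h,1/h)$. Under (K), we therefore take $N=1$ and $w=0$.

For the normal kernel, let $N$ be a large integer and put $\beta=e^{-100N}$. Let $X,Y$ be independent standard normal variables. At $(s,\beta\cos s)$, the Gaussian average of the sign term is $\mathbb E\operatorname{sign}(Y+\xi)$, where $\xi=\beta\{\cos s-\cos(s+hX)\}/h$. We have

$$|\xi|\le\beta\min(|X|,2/h),\qquad|h\partial_h\xi|\le C\beta\min(hX^2,|X|).$$

Linearizing the normal distribution function shows that this term contributes

$$\sqrt{2/\pi}\,\beta\cos s\cdot h\partial_h\big\{(1-e^{-h^2/2})/h\big\}+O(\beta^3\Theta(h)) \tag{17}$$

to $L$. Define

$$f(t)=\sum_{j=1}^N\Big(1-\frac jN\Big)\frac{(|t|/2)^{2j-1}}{j!\,(j-1)!},\qquad w_0(s,t)=-\beta f(t)\cos s .$$

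Put $v=h^2/2$. Since $\mathbb E|Y|^{2j-1}=\sqrt{2/\pi}\,2^{j-1}(j-1)!$, the Gaussian average of $w_0$ at $(s,0)$ is

$$-\sqrt{2/\pi}\,\beta\cos s\cdot h^{-1}e^{-v}\sum_{j=1}^N(1-j/N)\,v^j/j! .$$

Adding its derivative $h\partial_h$ to the main term of (17) gives

$$\sqrt{2/\pi}\,\beta\cos s\cdot h\partial_h\{p(v)/h\},\qquad p(v)=e^{-v}\sum_{j\ge0}\min(1,j/N)\,v^j/j! .$$

Here $0\le vp'(v)=e^{-v}\sum_{j\le N}(j/N)v^j/j!\le p(v)\le\min(1,v/N)$. The combined term is therefore at most $C\beta h^{-1}\min(1,h^2/N)\le C\epsilon\Theta(h/\sqrt N)$ in absolute value.

Now set $w=w_0\zeta(t)$. The cutoff $\zeta$ is even, equals 1 on $[3\beta,20N]$, vanishes on $[0,2\beta]$ and beyond $20N+1$, and is linear in between. The series for $f$ gives $f,|f'|\le e^{|t|}$ and $f\le4^Ne^{|t|/2}$, and also $f\le C|t|$ for $|t|\le1$. So both the supremum and the Lipschitz constant of $w$ are at most $W=C\beta e^{20N}=C\beta^{4/5}$. Three errors remain.

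- The part of $f$ removed near zero changes $L$ at $(s,0)$ by at most $C\min(\beta h,\beta^3/h)\le C\beta^{3/2}\Theta(h)$.
- The outer removed part $f_1$ is at most $e^{-3N}e^{3|t|/4}\mathbf 1(|t|\ge1)$. It changes $L$ at $(s,0)$ by at most $\beta e^{-h^2/2}\mathbb E\{(Y^2+1+h^2)f_1(hY)\}\le C\beta e^{-3N}\Theta(h)$.
- Moving from $(s,0)$ to $(s,\beta\cos s)$ changes the contribution of $w$ by at most $CW\min(h,\beta,\beta/h)\le CW\beta^{1/2}\Theta(h)$.

Since $\Theta(h)\le N^{1/4}\Theta(h/\sqrt N)$, the first bound in (16) follows. The contribution of $w$ to $V$ is at most $CW\min(h,N/h)$, which gives the second.

*Step 2: iteration.* Let $\eta(s)=\sup_{0<t\le s}\Psi(t)/\Phi(t)$, so that $\eta(s)\to0$. Choose values $\beta_j\to0$ allowed in Step 1, all below $1/10$, such that

$$\sum_j\beta_j^2=\infty,\qquad\sum_j\eta(\beta_j^{1/2})\beta_j^2<\infty.$$

This can be done by repeating each term $\beta$ of a sufficiently fast decreasing sequence $\lceil\beta^{-2}\rceil$ times. Let $N_j,\epsilon_j$ be the associated numbers.

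Start with the unit circle $\Gamma_0$, and let $g_0$ be the sign of the signed distance to it. Suppose that $\Gamma_{j-1}$ is a smooth simple closed curve, and that $g_{j-1}$ is the sign of the signed distance near it. Use coordinates $(s,t)$ given by arclength and signed distance.

For a large $\lambda$ that fits an integer number of periods, define $g_j=g_{\beta_j}(\lambda s,\lambda t)$ on the tube $|t|\le(20N_j+1)/\lambda$, and $g_j=g_{j-1}$ elsewhere. Let $\Gamma_j$ be the curve $t=\beta_j\lambda^{-1}\cos\lambda s$. Then $|g_j|\le2$, and the induction hypothesis is preserved.

Compare $L$ and $M$ for $g_j$ at a point of $\Gamma_j$ with their values for $g_{j-1}$ at its foot on $\Gamma_{j-1}$. There is a constant $C_j$, independent of $\lambda$, for which the following hold uniformly over the point.

- For small $\lambda h$, the differences are at most $C_j\lambda h$, by the curvature bounds.
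- For large $\lambda h$, they are at most $C_j/(\lambda h)$, by the width of the tube.
- For $\lambda h$ in a compact subset of $(0,\infty)$, they differ from the quantities $L$ and $M-2$ of Step 1 by $o(1)$ as $\lambda\to\infty$.

Since $\min(t,1/t)/\Theta(t)\to0$ at both ends, a large choice $\lambda=\lambda_j$ makes the differences obey (16), with $h$ replaced by $\lambda_jh$ and $C$ doubled.

Put $b_j=\sqrt{N_j}/\lambda_j$ and $b_0=\epsilon_0=\beta_0=1$. We may require that $b_j\le b_{j-1}/2$ and that the tubes have summable areas. Then $g_j$ converges almost everywhere to a bounded $g$.

Let $\gamma_j:\mathbb R/\mathbb Z\to\Gamma_j$ be compatible parametrizations with constant speeds $l_j$. Choose $r_j\le r_{j-1}/2$ so that the tangent direction of $\gamma_j$ varies by less than $1/10$ on intervals of length $r_j$. By increasing $\lambda_{j+1}$, we can ensure that the tangent direction of $\gamma_{j+1}$ varies by less than $1/2$ on these intervals, and that

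$$\|\gamma_{j+1}-\gamma_j\|_\infty\le r_j/20,\qquad l_{j+1}\ge(1+\beta_{j+1}^2/5)\,l_j .$$

Then $l_j\to\infty$, and the limit $\gamma=\lim\gamma_j$ satisfies

$$|\gamma(a)-\gamma(a')|\ge l_{j+1}|a-a'|/4\qquad\text{when }r_{j+1}\le|a-a'|\le r_j .$$

On an interval of length $r_0$, therefore, $\gamma$ is injective, and its inverse maps sets of finite $\mathcal H^1$ measure to null sets. So the image $\Gamma$ of $\gamma$ is not $\sigma$-finite.

*Step 3: the two criteria.* Summing the differences and passing to the limit gives, for $x\in\Gamma$ and $h\le1$,

$$|M(x,h)-2|\le C\sum_j\beta_j^{1/2}\Theta(h/b_j),$$

$$|L(x,h)|\le C\sum_j\epsilon_j\Theta(h/b_j)\le C\max_j\epsilon_j\Theta(h/b_j)^{1/2}.$$

The first bound tends to zero with $h$, because $\beta_j\to0$ and $b_j\le b_{j-1}/2$. For the second, use the monotonicity of $\Psi$ and the inequality $\Phi(ts)\le t\Phi(s)$ for $t\le1$:

$$\int_0^1\Psi(|L(x,h)|)\,\frac{dh}h\le C\sum_j\eta(C\epsilon_j)\Phi(\epsilon_j)\le C\sum_j\eta(C\epsilon_j)\beta_j^2 .$$

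The last sum is finite, since $C\epsilon_j\le\beta_j^{1/2}$ for all large $j$. $\square$
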